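# Convergence without Stability for Small-Gain Systems of Generalized Variational-like Inclusions in Semi-inner Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system of generalized variational-like inclusions of Bhat and Zahoor in an arbitrary real Banach space. Its set-valued terms $M_i(\cdot,x)$ depend on the unknown state $x$ and are available only through $(H,\varphi)$-$\eta$-monotone approximations. We assume that the limit system satisfies a small-gain condition with known constants, and that its resolvents are continuous and one-sided Lipschitz in the state. We construct an explicit algorithm that converges strongly whenever graph convergence holds at each fixed state of a known dense set. The approximations need no stability: their resolvents may be discontinuous and locally unbounded in the state, and no bound on their errors is used. For Lipschitz systems the error decays geometrically down to a multiple of the data error, once the latter is small. We also show that the convergence theorem of Bhat and Zahoor fails as stated, and that every deterministic method with our guarantee must return to some state infinitely often.

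2020 *Mathematics Subject Classification.* 47J22, 47J25, 47H06, 49J40.

*Keywords.* System of variational-like inclusions, graph convergence, resolvent operator, semi-inner product space, unstable approximation.

## 1. Introduction

Resolvent operators turn a variational inclusion into an equation that can be solved by iteration. Often the set-valued term $M$ is known only through approximations $M^n$. Perturbed algorithms, such as that of Hassouni and Moudafi [9], use the resolvent of $M^n$ at the $n$-th step and assume that the graphs of $M^n$ converge to the graph of $M$.

In 2017, Bhat and Zahoor [3] combined the semi-inner product setting of Sahu et al. [22] with the $(H,\varphi)$-$\eta$-monotone operators of Luo and Huang [17]. They considered two coupled inclusions in a 2-uniformly smooth space, with operators $M_i(\cdot,x)$ depending on the state $x$. Their main result [3, Theorem 4.2] asserts that a Mann-type iteration converges under graph convergence and a smallness condition, with no assumption on how $M_i^n(\cdot,x)$ varies with $x$. For later work on related systems and classes of operators, see [2, 8, 12, 18, 23].

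The state dependence is a real obstacle. The proof in [3] uses convergence of the resolvents along the iterates before the iterates are known to converge, and the theorem is false as stated (Corollary 5.2). The valid results known to us assume either uniform control of the errors or *stability*, that is, a Lipschitz bound for the approximating maps that is uniform in $n$. This pattern runs from the theorems of Bonsall [4] and Nadler [20] to the recent work of Baldan et al. [1]. It reflects the principle of Lax and Richtmyer [14] that consistency and stability together give convergence.

In this paper we remove the stability assumption by changing the algorithm. For limit systems satisfying conditions (A1)–(A4) below, with known constants, Theorem 4.3 gives strong convergence with the following improvements.

- Graph convergence is needed only at the fixed states of a known dense set.
- The approximations may depend on the state in an arbitrary way, and the approximating systems need not have solutions.
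- The space is any real Banach space, and the limit system need not be Lipschitz.

Condition (A3), which concerns only the limit, is absent from [3, Theorem 4.2]. It is a weaker form of a hypothesis of [3, Theorem 3.2], and without some such condition there may be no solution. Remark 3.3 compares the hypotheses in detail.

Several ingredients are known. Existence is a routine consequence of a theorem of Martin [19], and the analysis of the steps uses an estimate of Kobayashi [13]. Adaptive Mann steps in smooth spaces appear in Kazimierski [11]. Our output rule is a form of Lepskii's principle [15]. Restarting a computation whose input has been revised is a standard device in limit computability; see Brattka [5, Proposition 2.3]. Our contribution is the convergence theorem for unstable approximations, together with the limitations established in Section 5.

## 2. Preliminaries and Basic Results

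Throughout, $X\ne\{0\}$ is a real Banach space.

**Definition 2.1.** (Lumer [16]) A *semi-inner product* compatible with the norm is a map $[\cdot,\cdot]:X\times X\to\mathbb R$ that is linear in its first argument and satisfies $[x,x]=\|x\|^2$ and $|[x,y]|\le\|x\|\|y\|$.

Such a map exists by the Hahn–Banach theorem, and we fix one.

**Example 2.2.** On $L^p(0,1)$, $1\le p<\infty$, one may take $[u,0]=0$ and
$$[u,v]=\|v\|_p^{2-p}\int_0^1u\,|v|^{p-1}\operatorname{sgn}v\qquad(v\neq0).$$

**Definition 2.3.** A map $\eta:X\times X\to X$ is *$\tau$-Lipschitz* if $\|\eta(x,y)\|\le\tau\|x-y\|$ for all $x,y$. A map $T:X\to X$ is *$\gamma$-strongly $\eta$-monotone*, where $\gamma>0$, if
$$[Tx-Ty,\eta(x,y)]\ge\gamma\|x-y\|^2\qquad(x,y\in X).$$
When $\eta(x,y)=x-y$, we say that $T$ is *$\gamma$-strongly monotone*.

**Definition 2.4.** ([3, 17]) Let $H,\varphi:X\to X$ and $\rho>0$. A map $M:X\to2^X$ is *$(H,\varphi)$-$\eta$-monotone with parameter $\rho$* if $(H+\rho\,\varphi\circ M)(X)=X$ and
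$$[\varphi(v)-\varphi(v'),\eta(u,u')]\ge0\qquad(v\in M(u),\ v'\in M(u')).$$
Its *resolvent* is $J_M=(H+\rho\,\varphi\circ M)^{-1}$.

We impose the range condition at the value of $\rho$ for which the resolvent is used.

**Definition 2.5.** We write $M^n\xrightarrow{G}M$ if every point of the graph of $M$ is the limit of a sequence whose $n$-th term lies in the graph of $M^n$.

The next lemma is standard; compare [3, Lemmas 2.17 and 2.18].

**Lemma 2.6.** *Let $\eta$ be $\tau$-Lipschitz, let $H$ be continuous and $\gamma$-strongly $\eta$-monotone, and let $\varphi$ be continuous. Let $M$ and $M^n$ be as in Definition 2.4. Then their resolvents are single-valued and $\tau/\gamma$-Lipschitz. If $M^n\xrightarrow{G}M$ and $w_n\to w$, then $J_{M^n}w_n\to J_Mw$.*

*Proof.* If $u\in J_Mw$ and $u'\in J_Mw'$, then
$$\gamma\|u-u'\|^2\le[w-w',\eta(u,u')]\le\tau\|w-w'\|\|u-u'\|.$$
This proves the first assertion. Now write $w=Hu+\rho\varphi(v)$ with $v\in M(u)$, and choose $v_n\in M^n(u_n)$ with $(u_n,v_n)\to(u,v)$. Then $w_n'=Hu_n+\rho\varphi(v_n)\to w$ and $J_{M^n}w_n'=u_n$. Hence
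$$\|J_{M^n}w_n-u\|\le\frac\tau\gamma\|w_n-w_n'\|+\|u_n-u\|\to0.\qquad\square$$

**Definition 2.7.** Let $Z\neq\{0\}$ be a real Banach space. A map $A:Z\to Z$ is *$1$-strongly accretive* if for all $z\ne z'$ there is $f\in Z^*$ such that
$$\|f\|\le1,\qquad f(z-z')=\|z-z'\|,\qquad f(Az-Az')\ge\|z-z'\|.$$

Applying $f$ gives, for every $h\ge0$,
$$(1+h)\|z-z'\|\le\|z-z'+h(Az-Az')\|,\qquad\|z-z'\|\le\|Az-Az'\|.\tag{2.1}$$

**Lemma 2.8.** (Martin [19]; see also [6, Theorem 13.1]) *Every continuous $1$-strongly accretive map $A:Z\to Z$ is a bijection.*

**Lemma 2.9.** (Kobayashi [13]) *Let $A$ be $1$-strongly accretive, and suppose that*
$$\xi_i+t_iA\xi_i=\xi_{i-1}+t_ie_i\qquad(i\ge1),$$
*where $t_i>0$, $\sum t_i<\infty$ and $\|e_i\|\le C$. Then $(\xi_i)$ converges.*

*Proof.* Put $T_i=t_1+\dots+t_i$ and $d_{ij}=\|\xi_i-\xi_j\|$. Fix $m$ and let $B=\|A\xi_m\|$. We claim that
$$d_{ij}\le R_{ij}:=B(T_i-T_j)+C(T_i+T_j-2T_m)\qquad(i\ge j\ge m).$$
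This is clear for $i=j$. For $j=m$ it follows from $d_{im}\le d_{i-1,m}+t_i(B+C)$, which is a consequence of (2.1) with $h=t_i$.

For $i>j>m$, (2.1) with $h=t_it_j/(t_i+t_j)$ gives
$$(t_i+t_j)d_{ij}\le t_jd_{i-1,j}+t_id_{i,j-1}+2Ct_it_j.$$
Since $R_{i-1,j}=R_{ij}-t_i(B+C)$ and $R_{i,j-1}=R_{ij}+t_j(B-C)$, the claim follows by induction on $i+j$.

Thus $\limsup_{i,j\to\infty}d_{ij}\le2C\sum_{l>m}t_l$ for every $m$, so $(\xi_i)$ is a Cauchy sequence. $\square$

## 3. Formulation of the Problem and Existence of Solution

For $i=1,2$, let $N_i,g_i,H_i,\varphi_i:X\to X$, let $F_i,\eta_i:X\times X\to X$, let $M_i:X\times X\to2^X$, and let $\rho_i>0$. The system considered in [3] is to find $z=(x_1,x_2)$ such that
$$0\in N_i\big(g_i(x_i)-F_i(x_1,x_2)\big)+M_i\big(g_i(x_i),x_i\big),\qquad i=1,2.\tag{3.1}$$
We call the second argument of $M_i$ the *state*. Put
$$J_{i,x}=\big(H_i+\rho_i\,\varphi_i\circ M_i(\cdot,x)\big)^{-1},\qquad P_i(z)=H_i(g_i(x_i))-\rho_i(\varphi_i\circ N_i)\big(g_i(x_i)-F_i(z)\big).$$

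We use the following assumptions, for $i=1,2$.

**(A1)** The maps $N_i,g_i,H_i,\varphi_i$ are continuous, $\varphi_i$ is additive with kernel $\{0\}$, and $\eta_i$ is $\tau_i$-Lipschitz. The map $H_i$ is $\gamma_i$-strongly $\eta_i$-monotone and $g_i$ is $q_i$-strongly monotone. Each $M_i(\cdot,x)$ is $(H_i,\varphi_i)$-$\eta_i$-monotone with parameter $\rho_i$.

**(A2)** There are $\ell_i,\kappa_i\ge0$ such that, for all $z,z'$,
$$\|P_i(z)-P_i(z')\|\le\ell_i\|x_i-x_i'\|+\kappa_i\|x_{3-i}-x_{3-i}'\|.$$

**(A3)** Each map $x\mapsto J_{i,x}w$ is continuous, and there is $s_i\in\mathbb R$ such that
$$[J_{i,x}w-J_{i,x'}w,\,x-x']\le s_i\|x-x'\|^2\qquad(x,x',w\in X).$$

**(A4)** (Small gain.) The numbers $a_i=q_i-s_i-\tau_i\ell_i/\gamma_i$ and $b_i=\tau_i\kappa_i/\gamma_i$ satisfy
$$a_1>0,\qquad a_2>0,\qquad a_1a_2>b_1b_2.$$

**Some Special Cases.**

*Case I.* Let $X$ be a Hilbert space and let $M_i(\cdot,x)$ be the normal cone map of a nonempty closed convex set $K_i(x)$. Then (3.1) is a system of quasi-variational inequalities.

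*Case II.* Given $m:X\to X$, take $N_i=g_i=H_i=\varphi_i=I$, $\eta_i(u,v)=u-v$, $\rho_i=1$, $F_i=0$ and
$$M_1(u,x)=\{u-2m(x)\},\qquad M_2(u,x)=\{u\}.$$
We call this system $S(m)$. It reads $x_1=m(x_1)$, $x_2=0$. Here $P_i=0$ and $J_{1,x}w=w/2+m(x)$. Conditions (A1)–(A4) hold if $m$ is continuous and $[m(x)-m(x'),x-x']\le s\|x-x'\|^2$ for some $s<1$. In particular, they hold if $m$ is a contraction.

Under (A1)–(A4), put
$$\omega_1=a_2+b_1,\qquad\omega_2=a_1+b_2,\qquad\mu=\frac{a_1a_2-b_1b_2}{\max(\omega_1,\omega_2)}.$$
Give $Z=X\times X$ the norm $\|z\|=\max_i\|x_i\|/\omega_i$, and define the *residual map*
$$Az=\frac1\mu\Big(g_1(x_1)-J_{1,x_1}P_1(z),\ \ g_2(x_2)-J_{2,x_2}P_2(z)\Big).\tag{3.2}$$

**Lemma 3.1.** ([3, Lemma 3.1]) *A point $z$ solves (3.1) if and only if $Az=0$.*

*Proof.* The equality $g_i(x_i)=J_{i,x_i}P_i(z)$ means that
$$\varphi_i\big(N_i(g_i(x_i)-F_i(z))+v\big)=0$$
for some $v\in M_i(g_i(x_i),x_i)$. Since $\varphi_i$ has trivial kernel, this is (3.1). $\square$

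**Theorem 3.2.** *Under (A1)–(A4), the map $A$ is continuous and $1$-strongly accretive, and (3.1) has exactly one solution $z^*$.*

*Proof.* Write
$$J_{i,x_i}P_i(z)-J_{i,x_i'}P_i(z')=\big(J_{i,x_i}P_i(z)-J_{i,x_i}P_i(z')\big)+\big(J_{i,x_i}P_i(z')-J_{i,x_i'}P_i(z')\big).$$
The first difference is controlled by Lemma 2.6 and (A2), and the second by (A3). Letting $z\to z'$ shows that $A$ is continuous. With $d=z-z'$, the same decomposition gives
$$\mu\,[(Az-Az')_i,d_i]\ge\big(a_i\|d_i\|-b_i\|d_{3-i}\|\big)\|d_i\|.\tag{3.3}$$

Let $d\ne0$, choose $i$ with $\|d_i\|=\omega_i\|d\|$, and put $f(u)=[u_i,d_i]/(\omega_i\|d_i\|)$. Then $\|f\|\le1$ and $f(d)=\|d\|$. Moreover, $\|d_{3-i}\|\le\omega_{3-i}\|d\|$ and
$$a_i\omega_i-b_i\omega_{3-i}=a_1a_2-b_1b_2\ge\mu\omega_i.$$
Hence (3.3) yields $f(Az-Az')\ge\|d\|$. Lemmas 2.8 and 3.1 complete the proof. $\square$

**Remark 3.3.** We compare these assumptions with those of [3], using the notation of that paper for its constants.

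(i) We read the cocoercivity in [3, Theorem 4.2] as holding for every value of the frozen variable. The hypotheses of that theorem then give (A1) and (A2), with $\ell_i=1/\lambda_i$ and $\kappa_i=\rho_i\theta_ir_i\zeta_i'$. For $s_1=s_2=0$, its condition (4.1) gives $a_2>0$ and
$$\sqrt{1-2q_1+c\beta_1^2}+q_1-a_1+\frac{b_1b_2}{a_2}<1.$$
Since $c\ge1$ and $\beta_1\ge q_1$, the square root is at least $1-q_1$. Thus (A4) holds for $s_i=0$, and hence for all sufficiently small $s_i$.

(ii) Condition (A3) follows from the Lipschitz conditions (3.7)–(3.8) of [3]. It cannot simply be omitted. In a Hilbert space every $S(m)$ satisfies the structural hypotheses of [3, Theorem 4.2], including (4.1), with $\beta_i=1.1$, $\lambda_i=4$, $\zeta_i'=0.1$ and all other constants equal to $1$. Yet $S(m)$ has no solution when $m(x)=x+e$ with $e\neq0$.

(iii) The existence theorem [3, Theorem 3.2] applies to no system on a nonzero space. Indeed, $\gamma_i\le\tau_i\delta_i$, so the expression that its condition (3.10) requires to be less than $1$ is at least $|1-\beta_i|+\beta_i\ge1$.

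## 4. Iterative Algorithm and Convergence Criteria

Fix a dense set $D\subset X$ and put $E=D\times D$. Fix a *rounding map* $\pi:Z\times(0,\infty)\to E$ with $\|\pi(z,\varepsilon)-z\|\le\varepsilon$. If $D=X$, one can take $\pi(z,\varepsilon)=z$.

For $n\ge1$ and $x\in D$, let $M_i^n(\cdot,x)$ be $(H_i,\varphi_i)$-$\eta_i$-monotone with parameter $\rho_i$. Nothing is assumed about its dependence on $x$. We also allow arbitrary approximations $F_i^n:E\to X$ of $F_i$. Define $A_n:E\to Z$ by (3.2), with $M_i^n,F_i^n$ in place of $M_i,F_i$ and with the same $\mu$. Our consistency condition is the following.

**(G)** For every $(x_1,x_2)\in E$ and $i=1,2$,
$$M_i^n(\cdot,x_i)\xrightarrow{G}M_i(\cdot,x_i)\qquad\text{and}\qquad F_i^n(x_1,x_2)\to F_i(x_1,x_2).$$

By Lemma 2.6 and the continuity of $N_i$ and $\varphi_i$, condition (G) implies
$$A_nu\to Au\qquad(u\in E).\tag{4.1}$$

The algorithm repeatedly restarts a Mann-type iteration. It keeps an old residual value until a new evaluation differs from it by more than a tolerance. This forces each trial point to become exactly constant, which is what makes (4.1) usable.

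**Iterative Algorithm 4.1.** Fix $z_0\in E$. For $j=0,1,2,\dots$, perform a *sweep* consisting of steps $k=0,\dots,2^j-1$. Only $z_0$ and the stored vectors $v_k$ are carried from one sweep to the next. Step $k$ of sweep $j$ uses $n=2^j+k$ and has three parts.

*(a) Trial point.* If $k=0$, put $u_0=z_0$ and $\varepsilon_0=1/32$. If $k\ge1$, put
$$u_k=\pi\Big(z_{k-1}-h_{k-1}p_{k-1},\ \frac{h_{k-1}r_{k-1}}{16}\Big),\qquad\varepsilon_k=\frac{r_{k-1}}{32}.$$

*(b) Memory.* Evaluate $A_nu_k$. If a vector $v_k$ is already stored and $\|v_k-A_nu_k\|\le\varepsilon_k$, keep it. Otherwise store $v_k=A_nu_k$.

*(c) Update.* If $k=0$, put $p_0=v_0$, $r_0=\|v_0\|+1$ and $h_0=1$. If $k\ge1$ and $\|v_k-p_{k-1}\|\le r_{k-1}/4$, *accept* the step:
$$z_k=u_k,\quad p_k=v_k,\quad r_k=\Big(1-\frac{h_{k-1}}4\Big)r_{k-1},\quad h_k=\min(1,2h_{k-1}).$$
If $k\ge1$ and this test fails, *reject* the step:
$$z_k=z_{k-1},\quad p_k=p_{k-1},\quad r_k=r_{k-1},\quad h_k=h_{k-1}/2.$$

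The *output* of sweep $j$ is $\hat z_j=z_l$, where $l\le2^j-1$ is the largest index such that
$$\|z_l-z_i\|\le2r_i\qquad\text{for all }i\le l.\tag{4.2}$$

Each step evaluates one resolvent of $M_1^n$ and one of $M_2^n$. The only constants of the system that are used are $a_i$ and $b_i$, through $\mu$ and the norm of $Z$.

Rules (a) and (c) turn any finite or infinite list $v_0,v_1,\dots$ into a *run*, in which $u_k$ and $\varepsilon_k$ depend only on $v_0,\dots,v_{k-1}$. In every run, $0<h_k\le1$ and the radii $r_k$ are positive and nonincreasing. Call $v_k$ *accurate* if $\|v_k-Au_k\|\le2\varepsilon_k$.

**Lemma 4.2.** *Let $A$ be continuous and $1$-strongly accretive, with zero $z^*$. Consider a run in which every $v_k$ is accurate.*

(i) *For every index $k$ of the run, $\|z_k-z^*\|\le r_k$ and $\|p_k-Az_k\|\le r_k/12$.*

(ii) *If the run is infinite, then $r_k\to0$.*

(iii) *If $A$ is $L$-Lipschitz, then $r_k\le2r_0e^{-k/(176L^2)}$ and $\|u_{k+1}-z^*\|\le3Lr_k$.*

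*Proof.* (i) By (2.1), $\|z_0-z^*\|\le\|Az_0\|\le\|v_0\|+1/16\le r_0$. Also $\|p_0-Az_0\|\le1/16\le r_0/12$. A rejected step preserves both inequalities.

Suppose that step $k$ is accepted, and write $h=h_{k-1}$ and $r=r_{k-1}$. Accuracy, the acceptance test and the rounding bound give
$$z_k+hAz_k=z_{k-1}+he,\qquad\|e\|\le\frac r{16}+\frac r4+\frac r{16}\le\frac r2.\tag{4.3}$$
By (2.1), the induction hypothesis and $h\le1$,
$$\|z_k-z^*\|\le\frac{1+h/2}{1+h}\,r\le\Big(1-\frac h4\Big)r=r_k.$$
Finally, $\|p_k-Az_k\|\le r/16\le r_k/12$, because $r_k\ge3r/4$.

We record two facts for the remaining parts. By rule (a),
$$\|u_{k+1}-z_k\|\le h_k\big(\|p_k\|+r_k/16\big).\tag{4.4}$$
If step $k+1$ is rejected, then accuracy and (i) give
$$\|Au_{k+1}-Az_k\|>\Big(\frac14-\frac1{16}-\frac1{12}\Big)r_k=\frac5{48}r_k.\tag{4.5}$$

(ii) Suppose that $\inf r_k>0$. We first show that $(z_k)$ converges and $h_k\to0$. This is clear if only finitely many steps are accepted.

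Otherwise let $k_1<k_2<\cdots$ be the accepted steps, and put $t_i=h_{k_i-1}$. Since $\prod(1-t_i/4)>0$, we have $\sum t_i<\infty$. By (4.3) and Lemma 2.9 with $C=r_0/2$, the sequence $(z_k)$ converges. Also $h_k\le2t_i$ for $k_i\le k<k_{i+1}$, so $h_k\to0$.

By continuity $(Az_k)$ converges, so $(p_k)$ is bounded by (i). By (4.4), the sequences $(u_{k+1})$ and $(z_k)$ have the same limit. Therefore $Au_{k+1}-Az_k\to0$, and (4.5) shows that only finitely many steps are rejected. But then $(h_k)$ is eventually nondecreasing, which contradicts $h_k\to0$.

(iii) By (2.1), $L\ge1$. Part (i) gives $\|p_k\|\le(L+1/12)r_k$, so (4.4) yields
$$\|u_{k+1}-z_k\|\le\frac{55}{48}Lh_kr_k.$$
This proves the bound on $\|u_{k+1}-z^*\|$. Together with (4.5), it shows that step $k+1$ can be rejected only if $h_k>1/(11L^2)$. Hence $h_k\ge1/(22L^2)$ throughout the run.

If $\alpha$ of the steps $1,\dots,k$ are accepted, then $h_k\le2^{2\alpha-k}$. Therefore
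$$\alpha\ge\frac{k-\log_2(22L^2)}2\ge\frac k2-11L^2.$$
Each accepted step multiplies the radius by at most $e^{-1/(88L^2)}$. Thus $r_k\le e^{1/8}r_0e^{-k/(176L^2)}$, and $e^{1/8}<2$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $X$ be a real Banach space, let system (3.1) satisfy (A1)–(A4), and let $z^*$ be its solution. The outputs of Iterative Algorithm 4.1 have the following properties.*

(i) *If (G) holds, then $\hat z_j\to z^*$ strongly.*

(ii) *More generally, if*
$$\delta:=\sup_{u\in E}\ \limsup_{n\to\infty}\|A_nu-Au\|<\frac1{64},$$
*then $\limsup_j\|\hat z_j-z^*\|\le192\,\delta$.*

(iii) *Suppose that $A$ is $L$-Lipschitz, and put $R=\|Az_0\|+2$. Let $\delta_j$ be the largest error $\|A_nu_k-Au_k\|$ among the steps of sweep $j$ for which $\|u_k-z^*\|\le3LR$. If $\delta_j\le1/32$, then*
$$\|\hat z_j-z^*\|\le\max\Big\{96\,\delta_j,\ \ 6R\exp\Big(-\frac{2^j-1}{176L^2}\Big)\Big\}.$$

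*Parts (ii) and (iii) hold for every continuous $1$-strongly accretive map $A$ on a real Banach space $Z$, every dense set $E\subset Z$, and arbitrary maps $A_n:E\to Z$.*

*Proof.* By Theorem 3.2 and (4.1), it suffices to prove (ii) and (iii) in the general form. Part (i) is then the case $\delta=0$.

We begin with two observations about a single sweep. First, after rule (b) we always have $\|v_k-A_nu_k\|\le\varepsilon_k$. Hence
$$\|A_nu_k-Au_k\|\le\varepsilon_k\quad\Longrightarrow\quad v_k\text{ is accurate}.\tag{4.6}$$

Second, suppose that $v_0,\dots,v_K$ are accurate in sweep $j$. Lemma 4.2(i) gives $\|z_K-z_i\|\le r_K+r_i\le2r_i$ for $i\le K$. Thus the output index satisfies $l\ge K$. Taking $i=K$ in (4.2), we obtain
$$\|\hat z_j-z^*\|\le\|z_l-z_K\|+\|z_K-z^*\|\le3r_K,\tag{4.7}$$
however inaccurate the later values may be.

(ii) Call $k$ *settled* if the list $v_0,\dots,v_k$ is the same in all sufficiently late sweeps and these final values are accurate.

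Suppose that $k=0$ or that $k-1$ is settled. Then $u_k$ and $\varepsilon_k$ have fixed values $u$ and $\varepsilon$ in all late sweeps. We claim that $k$ is settled if $\varepsilon>2\delta$.

In that case $\|A_nu-Au\|\le\varepsilon/2$ for all large $n$. If $v_k$ is overwritten by $A_nu$ in a sufficiently late sweep, it is never overwritten again, since $\|A_nu-A_{n'}u\|\le\varepsilon$ for all $n'>n$. So $v_k$ is eventually constant. Its final value is accurate by (4.6), which proves the claim.

Since $\varepsilon_0=1/32>2\delta$, the index $0$ is settled. For every settled $K$, (4.7) gives
$$\limsup_j\|\hat z_j-z^*\|\le3r_K,$$
where $r_K$ now denotes the final value of the radius.

If every index is settled, the final values form an infinite accurate run. Then $r_K\to0$ by Lemma 4.2(ii), and the upper limit is $0$. Otherwise let $K$ be the last settled index. The claim forces $r_K/32=\varepsilon_{K+1}\le2\delta$, and so $3r_K\le192\delta$.

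(iii) We have $\|u_0-z^*\|\le\|Az_0\|\le3LR$ and $\delta_j\le\varepsilon_0$. By (4.6), $v_0$ is accurate in sweep $j$, and hence $r_0\le R$. Let $K\le2^j-1$ be the largest index for which $v_0,\dots,v_K$ are accurate in this sweep.

If $K=2^j-1$, then (4.7) and Lemma 4.2(iii) give the second term of the maximum. Otherwise $v_{K+1}$ is not accurate, while $\|u_{K+1}-z^*\|\le3LR$ by Lemma 4.2(iii). By (4.6), $\delta_j>r_K/32$, and (4.7) gives the first term. $\square$

The order of the supremum and the upper limit in (ii) matters. One can have $\delta=0$ even though $A_n-A$ is unbounded on $E\cap U$ for every $n$ and every open ball $U$. The following example in $L^p$ shows this.

**Example 4.4.** Let $X=L^p(0,1)$ with $1\le p<\infty$, let $D=C[0,1]$, and let $f\in D$. Consider $S(m)$ with $m(x)=f-\sqrt[3]{x}$, where the real cube root is taken pointwise. With the semi-inner product of Example 2.2,
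$$\|m(x)-m(x')\|_p\le2\|x-x'\|_p^{1/3},\qquad[m(x)-m(x'),x-x']\le0.$$
Thus (A1)–(A4) hold, although $m$ is not Lipschitz.

For $x\in D$, let $m_n(x)$ be the piecewise linear interpolant of $m(x)$ at the points $k/n$. Then $m_n(x)\to m(x)$ uniformly on $[0,1]$, so the systems $S(m_n)$ satisfy (G), and Theorem 4.3(i) applies. Adding a tall, narrow spike to $x$ at a node shows that each $m_n$ is unbounded near every point of $D$ in the $L^p$ norm.

Because the approximations may be irregular, the theorem also covers random and corrupted data.

**Corollary 4.5.** *Assume (A1)–(A4), let $X$ be separable, and take $D$ countable. Suppose that the approximations are random and that, at each fixed point of $E$, the convergences in (G) hold almost surely. Then $\hat z_j\to z^*$ outside a null set.*

*Proof.* The set $E$ is countable, so (G) holds outside a single null set. Apply Theorem 4.3(i). $\square$

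For example, $F_i^n(z)$ may be the mean of $n$ independent copies of a Bochner integrable random vector with expectation $F_i(z)$. No variance bound and no continuity of the samples in $z$ are needed.

**Corollary 4.6.** *Assume (A1)–(A4). Suppose that, at each $u\in E$, the convergences in (G) hold along a common set of integers of lower density greater than $1/2$, which may depend on $u$. Then there are maps $\bar A_n$, each value of which is computed from finitely many values $A_lu$, for which Iterative Algorithm 4.1 converges strongly to $z^*$.*

*Proof.* We use the metric median of Nemirovsky and Yudin [21]; see also [10]. Consider the vectors $A_lu$ with $n!<l\le(n+1)!$, counted with multiplicity. Around each of them take the smallest closed ball containing more than half of them. Let $\bar A_nu$ be the first centre for which the radius is least.

Fix $\varepsilon>0$. For large $n$, more than half of these vectors lie within $\varepsilon$ of $Au$. The selected ball therefore has radius at most $2\varepsilon$ and contains one such vector. Hence $\|\bar A_nu-Au\|\le3\varepsilon$. Theorem 4.3(ii) now applies to $\bar A_n$ with $\delta=0$. $\square$

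## 5. Limits of the Convergence Criteria

In this section the limit system is $S(m)$ and the approximating systems are $S(m_n)$. Graph convergence at a state $x$ then means $m_n(x)\to m(x)$.

A *method* is a deterministic rule that, at each stage, chooses a pair $(n,x)$ on the basis of earlier answers, learns the whole operator $M_1^n(\cdot,x)$ (equivalently, the vector $m_n(x)$), and returns a point of $X\times X$. It *succeeds* if the returned points converge in norm to the solution of $S(m)$. Iterative Algorithm 4.1 is a method if it returns its latest output at each step.

**Theorem 5.1.**

(i) *Suppose that a method succeeds whenever $m$ is constant and $m_n\to m$ pointwise on $X$. Then, on every such input, it queries some state with infinitely many different indices $n$.*

(ii) *No method succeeds for all constant $m$ and all sequences $(m_n)$ converging to $m$ on some dense set that is not disclosed to the method.*

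(iii) *If $X$ contains a weakly null sequence of unit vectors, then no method succeeds for all constant maps $m_n,m$ such that $m_n\to m$ weakly.*

(iv) *If $\dim X=\infty$, then no single method succeeds for all contractions $m_n,m$ such that $m_n(x_n)\to m(x)$ whenever $x_n\to x$. Thus some knowledge of the constants in (A4) is necessary.*

*Proof.* (i) Suppose that, on some admissible input with $m\equiv c$, every state is queried with only finitely many indices. Choose $c'\ne c$. Put $m_n'(x)=m_n(x)$ if the pair $(n,x)$ is queried, and $m_n'(x)=c'$ otherwise. Then $m_n'\to c'$ pointwise. The method receives the same answers as before and so converges to $(c,0)$, a contradiction.

(ii) Run the method on $m_n\equiv0$, and let $Q$ be the countable set of queried states. Fix $e\ne0$, and put $m_n'=0$ on $Q$ and $m_n'=e$ elsewhere. Then $m_n'\to e$ on the dense set $X\setminus Q$. The two inputs give the same outputs, so the method fails on one of them.

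For (iii) and (iv) we use a standard diagonal construction. Let $m^{(j)}$, $j\ge1$, be contractions with fixed points $y_j$, where $\|y_j\|\ge1$. Suppose that a method succeeds on every eventually constant sequence of these maps.

Put $n_0=0$. Having fixed $m_n$ for $n\le n_{j-1}$, provisionally put $m_n=m^{(j)}$ for all larger $n$. At some stage later than $j$, the first component of the output has norm greater than $1/2$. Choose $n_j>n_{j-1}$ larger than every index queried up to that stage, and fix $m_n=m^{(j)}$ for $n_{j-1}<n\le n_j$.

This produces a sequence $m_n=m^{(j(n))}$ with $j(n)\to\infty$. All the selected outputs occur on this sequence, so the outputs do not tend to $(0,0)$.

(iii) Take $m^{(j)}\equiv y_j$, where $(y_j)$ is a weakly null sequence of unit vectors. The constructed sequence converges weakly to $m=0$, whose system has the solution $(0,0)$.

(iv) We adapt an example of Nadler [20]. By the Josefson–Nissenzweig theorem [7, Chapter XII], there are $f_j\in X^*$ with $\|f_j\|=1$ and $f_j(x)\to0$ for every $x$. Put $\sigma_j=j/(j+1)$, and choose $y_j$ with $f_j(y_j)=1$ and $\|y_j\|<1/\sigma_j$. The map
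$$m^{(j)}(x)=\big(1-\sigma_j+\sigma_jf_j(x)\big)y_j$$
is a contraction with fixed point $y_j$, and $1\le\|y_j\|<2$. If $x_n\to x$ and $j(n)\to\infty$, then $m^{(j(n))}(x_n)\to0$. Thus the constructed sequence is admissible with limit $m=0$, and the method fails on it. $\square$

**Corollary 5.2.** *Let $X=\ell^2$. For every starting point and every sequence $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, there are data satisfying the hypotheses of [3, Theorem 4.2] for which the algorithm of [3] does not converge to the unique solution. The limit operators can be taken independent of the state, with $M_i^n(\cdot,x_n)\xrightarrow{G}M_i(\cdot,x)$ whenever $x_n\to x$.*

*Proof.* On the systems $S(m_n)$, that algorithm has second component $0$ and first component given by
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nm_n(x_n).$$
If $m_n$ is eventually a fixed contraction with constant $s$, each late step multiplies the distance to its fixed point by at most $1-\alpha_n(1-s)$. So the algorithm succeeds on such sequences.

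The construction in Theorem 5.1(iv) therefore gives a sequence with limit $m=0$ on which it fails. The remaining hypotheses hold by Remark 3.3(ii). $\square$

On the same data, Iterative Algorithm 4.1 converges by Theorem 4.3(i).

**Remark 5.3.** Let $\|e\|=1$. The data $m_n\equiv0$ have error $\delta$ for both of the limits $m\equiv\pm\delta e$. Hence no method can replace the factor $192$ in Theorem 4.3(ii) by a number smaller than $1$. The data $m_n\equiv(-1)^ne$ show that density $1/2$ does not suffice in Corollary 4.6.

We do not claim that the numerical constants or the dependence on $L$ are optimal, and we claim no rate under (G) alone. The price of dropping stability in our algorithm is storage, since sweep $j$ keeps $O(2^j)$ vectors.

## References

[1] P. Baldan, S. Gurke, B. König, T. Padoan, F. Wittbold, Approximating fixpoints of approximated functions, arXiv:2501.08950 (2025).

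[2] J. Balooee, S.S. Chang, J. Tang, System of generalized multi-valued resolvent equations: algorithmic and analytical approach, Bull. Korean Math. Soc. 60 (2023) 785–827.

[3] M.I. Bhat, B. Zahoor, Existence of solution and iterative approximation of a system of generalized variational-like inclusion problems in semi-inner product spaces, Filomat 31:19 (2017) 6051–6070.

[4] F.F. Bonsall, Lectures on Some Fixed Point Theorems of Functional Analysis, Tata Institute of Fundamental Research, Bombay, 1962.

[5] V. Brattka, A Galois connection between Turing jumps and limits, arXiv:1802.01355 (2018).

[6] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

[7] J. Diestel, Sequences and Series in Banach Spaces, Springer, New York, 1984.

[8] S. Gupta, L. Rathour, Approximating solutions of general class of variational inclusions involving generalized $\alpha_i\beta_j$-$(H_p,\varphi)$-$\eta$-accretive mappings, Filomat 37:19 (2023) 6255–6275.

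[9] A. Hassouni, A. Moudafi, A perturbed algorithm for variational inclusions, J. Math. Anal. Appl. 185 (1994) 706–712.

[10] D. Hsu, S. Sabato, Loss minimization and parameter estimation with heavy tails, J. Mach. Learn. Res. 17 (2016), Paper 18.

[11] K.S. Kazimierski, Adaptive Mann iterations for nonlinear accretive and pseudocontractive operator equations, Math. Commun. 13 (2008) 33–44.

[12] J.K. Kim, M.I. Bhat, S. Shafi, Convergence and stability of iterative algorithm of system of generalized implicit variational-like inclusion problems using $(\theta,\varphi,\gamma)$-relaxed cocoercivity, Nonlinear Funct. Anal. Appl. 26 (2021) 749–780.

[13] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975) 640–665.

[14] P.D. Lax, R.D. Richtmyer, Survey of the stability of linear finite difference equations, Comm. Pure Appl. Math. 9 (1956) 267–293.

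[15] O.V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[16] G. Lumer, Semi-inner-product spaces, Trans. Amer. Math. Soc. 100 (1961) 29–43.

[17] X.P. Luo, N.J. Huang, $(H,\phi)$-$\eta$-monotone operators in Banach spaces with an application to variational inclusions, Appl. Math. Comput. 216 (2010) 1131–1139.

[18] M.A. Malik, M.I. Bhat, H.G. Hyun, Graph convergence and generalized Cayley operator with an application to a system of Cayley inclusions in semi-inner product spaces, Nonlinear Funct. Anal. Appl. 28 (2023) 265–286.

[19] R.H. Martin, Jr., A global existence theorem for autonomous differential equations in a Banach space, Proc. Amer. Math. Soc. 26 (1970) 307–314.

[20] S.B. Nadler, Jr., Sequences of contractions and fixed points, Pacific J. Math. 27 (1968) 579–585.

[21] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

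[22] N.K. Sahu, R.N. Mohapatra, C. Nahak, S. Nanda, Approximation solvability of a class of $A$-monotone implicit variational inclusion problems in semi-inner product spaces, Appl. Math. Comput. 236 (2014) 109–117.

[23] S. Shafi, L.N. Mishra, Iterating a system of variational-like inclusion problems in Banach spaces, J. Nonlinear Model. Anal. 3 (2021) 283–300.
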